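\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\VV}{\mathscr{V}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\GL}{\widehat{\lambda}^{\mathrm{GL}}}

\title{\textbf{A Short Proof of the Limit Theorem for Generalized Laplace Estimators in Multiple Change-Points Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

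\begin{document}
\maketitle

\begin{abstract}
Casini and Perron (2022) derived the limiting distribution of Generalized Laplace (GL) estimators of the break dates in a linear regression with shrinking shifts. We give a short proof of their theorem. A projection identity shows that, with probability arbitrarily close to one, the least-squares criterion lies below a fixed cone on the entire parameter space. The limit law then follows from the local limit of the criterion, dominated convergence and convexity. One argument covers any number of breaks, all their loss functions, and both the Bayes-type and the argmax limit. It needs no preliminary consistency or rate result and no exponential moments. We drop several of the original assumptions. We also state three conditions on which the original proof tacitly relies, and show that none can be omitted.
\end{abstract}

\noindent\textbf{Keywords}: Asymptotic Distribution, Break Date, Change-point, Convexity, Generalized Laplace Estimator, Quasi-Bayes.

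\section{Introduction}

We consider the regression model with multiple structural changes of Bai and Perron (1998), under the shrinkage asymptotics of Bai (1997). A GL estimator of the break dates turns the least-squares criterion into a Quasi-posterior density and minimizes the resulting expected loss. Casini and Perron (2022), henceforth CP, showed that its limit is the Bayes rule for a density proportional to the exponential of a two-sided Wiener process with drift. This is their Theorem 3.2 for one break and their Theorem 5.2 for several. When the smoothing parameter diverges, the limit is instead that of the least-squares estimator (their Proposition 3.2).

The proofs in CP use thirty lemmas for one break and three more for several, along with results from Bai (1997) and Bai and Perron (1998). Consistency and the rate of convergence are established separately, and the parameter space is divided into three regions. The Quasi-posterior mean and the argmax limit are treated along the lines of Jun, Pinkse and Wan (2015). General losses are treated by the method of Ibragimov and Has'minskii (1981), which calls for moment bounds on the exponentiated criterion.

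Our goal is a proof that can be checked in a few pages. Let $L_T(u)$ be the criterion, centered at the true dates and indexed by the local parameter $u$. We show that, with probability close to one when $A$ is large,
\begin{equation}\label{cone}
L_T(u)\le A-|u|/A\qquad\text{for all }u.
\end{equation}
The reason is that a misplaced break date forces one coefficient vector to fit observations on both sides of the true date. The cost is at least linear in $|u|$, while everything the noise can return is sublinear. Once \eqref{cone} holds, the Quasi-posterior has an integrable envelope path by path, and the estimator is a continuous functional of the criterion. Hence no expectation of an exponential is ever taken, the rate of convergence is a by-product, and several breaks are no harder than one.

The tools are classical. Splitting the criterion into a drift and a noise term, and comparing it locally with the criterion for known coefficients, follows Bai (1997). The two-sided inequality behind the drift is the one that Bai and Perron (1998) applied to blocks of length proportional to $T$ to prove consistency; we apply it at all scales at once. Lavielle and Moulines (2000) combined a linear drift with a H\'ajek--R\'enyi inequality for least-squares estimates of shifts in mean. Our maximal inequality comes from McLeish's (1975) decomposition, and the convexity step is that of Hjort and Pollard (1993); see Chernozhukov and Hong (2003) for convexity arguments with Laplace-type estimators. Almost sure representations were already used by CP for the argmax limit. Among later work, Shimizu (2022) studied posterior contraction and the posterior mode for one break of fixed size, and Requadt, Li and Munk (2025) studied general losses in regular models. Neither covers the present theorem.

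Section \ref{sec:model} sets out the model. Section \ref{sec:GL} states the theorem and relates it to the statements in CP, and Section \ref{sec:concl} concludes. The proof is in Appendix \ref{app:A}. Appendix \ref{app:B} contains the counterexamples, which the proof does not use.

\section{The Model and the Assumptions}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the $L^2(\PP)$ norm, $|\cdot|$ for the maximum norm on $\RR^m$, and $\Rightarrow$ for weak convergence with respect to uniform convergence on compact sets. The model with $m\ge1$ breaks is
\begin{equation}
y_t=w_t'\phi^0+z_t'\delta_j^0+e_t,\qquad T_{j-1}^0<t\le T_j^0,\quad j=1,\dots,m+1,
\end{equation}
with $T_0^0=0$ and $T_{m+1}^0=T$. The observations may form a triangular array, and $w_t$ may be absent. Let $x_t\triangleq(w_t',z_t')'$ and $\zeta_t\triangleq z_te_t$. The case $z_t=D'x_t$ with $D$ of full column rank reduces to this one by a change of basis. A \emph{block} is a set of consecutive dates $(a,b]=\{a+1,\dots,b\}$; it \emph{adjoins} the dates $a$ and $b$. For a block $I$ of length $n$, let $H(I)\triangleq n^{-1}\sum_{t\in I}x_tx_t'$.

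\begin{assumption}\label{a:breaks}
$T_i^0=\lfloor T\lambda_i^0\rfloor$, where $\lambda^0$ is interior to $\Gamma^0=\mathbf B_1\times\dots\times\mathbf B_m$ and the Borel sets $\mathbf B_i\subset(0,1)$ satisfy $\sup\mathbf B_i<\inf\mathbf B_{i+1}$. Also $\delta_{i+1}^0-\delta_i^0=v_T\Delta_i$ with $\Delta_i\ne0$ fixed, $0<v_T\to0$ and $\psi_T\triangleq Tv_T^2\to\infty$.
\end{assumption}

\begin{assumption}\label{a:mix}
(i) $\|z_t\|_2$ and $\|e_t\|_2$ are uniformly bounded. There are a filtration $\{\FF_t\}_{t\in\mathbb Z}$ and a fixed summable sequence $\{\varrho_j\}$ such that, for all $t$ and $j\ge0$,
\[
\|\EE(\zeta_t|\FF_{t-j})\|_2\le\varrho_j,\qquad\|\zeta_t-\EE(\zeta_t|\FF_{t+j})\|_2\le\varrho_{j+1}.
\]
(ii) $\sum_{t=1}^Tw_te_t=\OP(T^{1/2})$.
\end{assumption}

\begin{assumption}\label{a:eig}
Consider the blocks that lie within a regime and adjoin a break date. For every $\epsilon>0$ there are $c>0$ and $n_0$ such that, for large $T$ and with probability at least $1-\epsilon$, the smallest eigenvalue of $H(I)$ is at least $c$ for all such blocks of length at least $n_0$. Along any nonrandom sequence of such blocks of diverging length, $\|H(I)\|=\OP(1)$.
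\end{assumption}

\begin{assumption}\label{a:fclt}
There are positive definite $V_j$ and positive semidefinite $\Sigma_j$ such that, for blocks $(a,a+n]$ that lie in regime $j$ and adjoin a break date, and for any $c>0$:
(i) $n^{-1}\sum_{t=a+1}^{a+n}z_tz_t'\overset{\PP}{\to}V_j$ if $n\sim cT$ or $n\sim cv_T^{-2}$;
(ii) if $n\sim cv_T^{-2}$, then $n^{-1/2}\sum_{t=a+1}^{a+\lfloor ns\rfloor}\zeta_t$, $s\in[0,1]$, converges weakly to a Wiener process with covariance matrix $\Sigma_j$.
\end{assumption}

\begin{assumption}\label{a:ends}
Either $\Gamma^0$ is trimmed, i.e., $\inf\mathbf B_1>0$ and $\sup\mathbf B_m<1$; or the eigenvalue bound of Assumption \ref{a:eig} extends to blocks adjoining $0$ or $T$, and $\psi_T/T^{\vartheta}\to\infty$ for some $\vartheta>0$.
\end{assumption}

Assumption \ref{a:fclt} concerns one block at a time. Joint convergence and independence across blocks will be proved. Section \ref{sec:rel} compares these assumptions with those of CP.

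\section{Generalized Laplace Estimation}\label{sec:GL}

\subsection{The Class of Estimators}

Let $S_T(\lambda)$ be the sum of squared residuals from the least-squares fit with break dates $\lfloor T\lambda_i\rfloor$. Given a smoothing parameter $\kappa_T>0$ and a prior $\pi$, the Quasi-posterior is the density $p_T(\lambda)\propto\exp(-\kappa_TS_T(\lambda))\pi(\lambda)$. For one break, CP use a criterion that differs from $-S_T$ by a term free of $\lambda$, so $p_T$ is the same. The GL estimator is any measurable choice of
\begin{equation}
\GL\in\arg\min_{s\in\Gamma^0}\int_{\Gamma^0}l\big(\psi_T(s-\lambda)\big)p_T(\lambda)\,d\lambda.
\end{equation}
It is defined arbitrarily when there is no minimizer, an event whose probability will be seen to vanish.

\begin{assumption}\label{a:loss}
The loss $l:\RR^m\to\RR_+$ is convex, is zero exactly at the origin, and grows at most polynomially.
\end{assumption}

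\begin{assumption}\label{a:prior}
The prior $\pi$ is a probability density that vanishes off $\Gamma^0$ and is continuous and positive at $\lambda^0$.
\end{assumption}

\begin{condition}\label{c:kappa}
$\kappa_T\overset{\PP}{\to}\kappa$ for a constant $\kappa\in(0,\infty]$.
\end{condition}

\subsection{The Asymptotic Distribution}

Let $W_1^{(i)},W_2^{(i)}$, $i=1,\dots,m$, be independent standard Wiener processes. Define $\VV(u)\triangleq\sum_{i=1}^m\VV^{(i)}(u_i)$, where
\[
\VV^{(i)}(s)\triangleq
\begin{cases}
2(\Delta_i'\Sigma_i\Delta_i)^{1/2}W_1^{(i)}(-s)-|s|\,\Delta_i'V_i\Delta_i,&s\le0,\\
2(\Delta_i'\Sigma_{i+1}\Delta_i)^{1/2}W_2^{(i)}(s)-s\,\Delta_i'V_{i+1}\Delta_i,&s>0.
\end{cases}
\]
For $f:\RR^m\to\RR$, let
\[
\xi_\kappa(f)\triangleq\arg\min_{s\in\RR^m}\int l(s-u)e^{\kappa f(u)}du\quad(\kappa<\infty),\qquad
\xi_\infty(f)\triangleq\arg\max_{u\in\RR^m}f(u).
\]

\begin{thm}\label{thm}
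Under Assumptions \ref{a:breaks}--\ref{a:ends} and \ref{a:loss}--\ref{a:prior} and Condition \ref{c:kappa}, $\xi_\kappa(\VV)$ exists and is unique almost surely, and
\[
\psi_T\big(\GL-\lambda^0\big)\overset{d}{\to}\xi_\kappa(\VV).
\]
\end{thm}

\begin{cor}\label{cor}
If in addition $\kappa<\infty$ and $l(r)=\sum_il_i(r_i)$, the coordinates of the limit are independent and the $i$-th minimizes $\int l_i(s-u)\exp(\kappa\VV^{(i)}(u))\,du$ over $s\in\RR$. Under squared loss it equals
\[
\frac{\int u\exp(\kappa\VV^{(i)}(u))\,du}{\int\exp(\kappa\VV^{(i)}(u))\,du}.
\]
\end{cor}

\subsection{Discussion about the Statement}\label{sec:rel}

In the notation of CP, $\kappa_T=\gamma_T/(T\|\delta_T\|^2)$. The case $\kappa<\infty$ gives their Theorems 3.1, 3.2, 5.1 and 5.2, and the case $\kappa=\infty$ extends their Proposition 3.2 to all losses and all $m$. CP normalize coordinate $i$ by $\psi_T\|\Delta_i\|^2$. By Brownian scaling, this replaces $\Delta_i$ by $\Delta_i/\|\Delta_i\|$ in $\VV^{(i)}$. Their displayed limits are therefore those for $\|\Delta_i\|=1$ and $\kappa=1$, the value in their definition (3.1) of the Quasi-posterior; for other values the constants enter as above. The loss is scaled by the rate of convergence, as in their proofs. For power and check losses this scaling has no effect.

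Several hypotheses of CP are not needed. We use an $L^2$-mixingale with summable coefficients instead of an $L^{2+\nu}$-mixingale with faster decay. The prior need not be smooth or bounded. Their Assumptions 3.6 and 3.7 (identification, covariance structure and uniqueness) are dropped, and with trimming $\psi_T$ may diverge arbitrarily slowly. Like them, we treat $\lambda^0$ as an interior point and keep the mixingale condition when there are several breaks.

In three places the assumptions printed in CP do not deliver what their proofs use, and we have stated what is required.
\begin{enumerate}
\item CP restrict $z_te_t$ but not $w_te_t$. Assumption \ref{a:mix}(ii) underlies the $\OP(T^{1/2})$ bounds in their Lemma A.4. It is vacuous under pure structural change.
\item CP state the law of large numbers and the invariance principle for blocks of length proportional to $T$, and apply them to blocks of length proportional to $v_T^{-2}$ (their Lemmas A.3 and A.12). Assumption \ref{a:fclt} names both scales. If each regime is a stretch of a fixed strictly stationary process, it follows from the printed version, because the law of a block then depends only on its length.
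\item CP trim $\Gamma^0$ when there are several breaks. For one break, their Lemma A.7 bounds self-normalized sums up to the ends of the sample, which requires control of the regressors there. Assumption \ref{a:ends} allows either route; its rate condition is implied by their Assumption 3.3.
\end{enumerate}
These conditions are not a cost of the shorter proof. Appendix \ref{app:B} shows that the printed statement is false if any one of them is omitted.

\section{Conclusions}\label{sec:concl}

The limit theory of GL estimators of break dates rests on two properties of the least-squares criterion: the global bound \eqref{cone} and weak convergence on compact sets. The passage from these to the estimator is deterministic and does not involve the regression model. It therefore applies to any other criterion for which the two properties can be verified.

\section*{References}
\begingroup\small
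\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\noindent\hspace*{-1.5em}Bai, J. (1997). Estimation of a change point in multiple regression models. \emph{Review of Economics and Statistics} 79, 551--563.

Bai, J. and P. Perron (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica} 66, 47--78.

Casini, A. and P. Perron (2022). Generalized Laplace inference in multiple change-points models. \emph{Econometric Theory} 38, 35--65. With supplement, arXiv:1803.10871.

Chernozhukov, V. and H. Hong (2003). An MCMC approach to classical estimation. \emph{Journal of Econometrics} 115, 293--346.

Ethier, S. N. and T. G. Kurtz (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

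Jun, S. J., J. Pinkse and Y. Wan (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: improved convergence rates and rate-adaptive inference. \emph{Journal of Econometrics} 187, 201--216.

Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.

Lavielle, M. and E. Moulines (2000). Least-squares estimation of an unknown number of shifts in a time series. \emph{Journal of Time Series Analysis} 21, 33--59.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Annals of Probability} 3, 829--839.

Requadt, R., H. Li and A. Munk (2025). Weak convergence of Bayes estimators under general loss functions. arXiv:2510.05645.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Shimizu, K. (2022). Asymptotic properties of Bayesian inference in linear regression with a structural break. arXiv:2201.07319.

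van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.\par
\endgroup

\appendix
\section{Mathematical Appendix}\label{app:A}

\subsection{Additional Notation}

Throughout, $T$ is large, $v=v_T$, $\psi=\psi_T$, and $C$ is a generic constant. A local parameter $u\in\mathbf U_T\triangleq\psi(\Gamma^0-\lambda^0)$ determines the dates $k_i=\lfloor T\lambda_i^0+u_i/v^2\rfloor$, so that $|k_i-T_i^0-u_i/v^2|\le1$. With $k_0=0$ and $k_{m+1}=T$, we call $(k_{j-1},k_j]$ the $j$-th \emph{segment}.

Fix $\eta>0$ such that each $\lambda_i^0$ is more than $2\eta$ away from $0$, from $1$ and from every $\mathbf B_j$ with $j\ne i$. Then no $T_j^0$ or $k_j$ with $j\neq i$ lies within $\eta T$ of $T_i^0$. Call $u$ \emph{central} if $k_1\ge\eta T$ and $k_m\le(1-\eta)T$. If $\Gamma^0$ is trimmed, take $\eta$ so small that every $u\in\mathbf U_T$ is central.

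Let $X_u$ be the design matrix for these dates: for $\theta=(\phi',\delta_1',\dots,\delta_{m+1}')'$ and $t$ in segment $j$, the $t$-th entry of $X_u\theta$ is $w_t'\phi+z_t'\delta_j$. Let $P_u$ be the orthogonal projection on its column space, $M_u$ the complementary projection, and $G_u\triangleq X_u'X_u/T$. The data vector is $Y=X_0\theta^0+e=X_u\theta^0+d_u+e$, where
\[
(d_u)_t=\begin{cases}-v\,z_t'\Delta_i,&k_i<t\le T_i^0,\\ \phantom{-}v\,z_t'\Delta_i,&T_i^0<t\le k_i,\end{cases}
\]
and the other entries of $d_u$ are zero. The residual vector is $M_u(d_u+e)$. Hence the centered criterion $L_T(u)\triangleq S_T(\lambda^0)-S_T(\lambda^0+u/\psi)$ satisfies
\begin{equation}\label{id}
L_T(u)=-\|M_ud_u\|^2-2d_u'e+2d_u'P_ue+\|P_ue\|^2-\|P_0e\|^2.
\end{equation}
Off $\mathbf U_T$ we set $L_T(u)=-|u|$. With $\pi_T(u)\triangleq\pi(\lambda^0+u/\psi)$, the normalized estimator $\widehat s_T\triangleq\psi(\GL-\lambda^0)$ minimizes $\int l(s-u)e^{\kappa_TL_T(u)}\pi_T(u)\,du$ over $s\in\mathbf U_T$.

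\subsection{Preliminary Lemmas}

\begin{lem}\label{l:max}
For a block $I$ of length $n$, let
\[
R(I)\triangleq\max_{\text{blocks }J\subset I}\Big\|\sum_{t\in J}\zeta_t\Big\|+\Big(\sum_{t\in I}\|z_t\|^2\Big)^{1/2}.
\]
Then $\|R(I)\|_2\le Cn^{1/2}$.
\end{lem}

\begin{proof}
Let $D_{t,j}=\EE(\zeta_t|\FF_{t+j})-\EE(\zeta_t|\FF_{t+j-1})$. By Assumption \ref{a:mix}(i), $\zeta_t=\sum_{j\in\mathbb Z}D_{t,j}$ in $L^2$ and $\|D_{t,j}\|_2\le\varrho_{|j|}$. For fixed $j$ the $D_{t,j}$ are martingale differences in $t$. Doob's inequality therefore bounds the $L^2$ norm of the first term by $4n^{1/2}\sum_j\varrho_{|j|}$. The second term has norm at most $n^{1/2}\max_t\|z_t\|_2$.
\end{proof}

\begin{lem}\label{l:cone}
With $\OP(1)$ terms that do not depend on $u\in\mathbf U_T$:
\begin{enumerate}
\item[(i)] $|u|\le\OP(1)\,(1+\|M_ud_u\|^2)$;
\item[(ii)] $\|d_u\|+|d_u'e|\le\OP(1)\,(1+|u|)^{2/3}$;
\item[(iii)] $G_u^{-1}$, $T^{-1/2}X_u'e$ and $\|P_ue\|$ are $\OP(1)$ for central $u$, and $\|P_ue\|\le\OP(1)\,|u|^{1/6}$ otherwise.
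\end{enumerate}
Consequently, the event $E_{T,A}$ that \eqref{cone} holds satisfies $\lim_{A\to\infty}\liminf_{T}\PP(E_{T,A})=1$.
\end{lem}

\begin{proof}
(i) Choose $i$ with $|u_i|=|u|$ and let $h=\lfloor\eta|k_i-T_i^0|\rfloor$, so that $|u|\le v^2(h+2)/\eta$. Since $h\le|k_i-T_i^0|$ and $h\le\eta T$, the two blocks of length $h$ adjoining $T_i^0$ lie in the same segment. Now $M_ud_u=X_0\theta^0-X_u\theta$ for some $\theta$. Its entries are thus $x_t'\beta_1$ on the left block and $x_t'\beta_2$ on the right block, where $\|\beta_2-\beta_1\|=v\|\Delta_i\|$. On the event in Assumption \ref{a:eig}, if $h\ge n_0$,
\[
\|M_ud_u\|^2\ge ch\big(\|\beta_1\|^2+\|\beta_2\|^2\big)\ge chv^2\|\Delta_i\|^2/2.
\]
If $h<n_0$, then $|u|\le1$ for large $T$. This proves (i).

(ii) For $r\ge1$, let $I_{i,r}$ be the block of dates within $r/v^2+2$ of $T_i^0$, and let $R_T(r)\triangleq v\sum_iR(I_{i,r})$. By Lemma \ref{l:max}, $\EE R_T(r)\le Cr^{1/2}$, so $R^*=\sum_{j\ge0}2^{-2j/3}R_T(2^j)$ has bounded mean. Since $R_T$ is nondecreasing, $R_T(r)\le(2r)^{2/3}R^*$. The left side of (ii) is at most $CR_T(1+|u|)$.

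(iii) The following bounds are uniform over $u$ and over $\theta$ with $\|X_u\theta\|\le1$. One of the two blocks of length $\lfloor\eta T\rfloor$ adjoining $T_1^0$ lies in a single segment, so Assumption \ref{a:eig} gives $\phi=\OP(T^{-1/2})$. It also gives $\sum_t\|w_t\|^2=\OP(T)$. By the triangle inequality,
\begin{equation}\label{seg}
\sum_{k_{j-1}<t\le k_j}(z_t'\delta_j)^2=\OP(1),\qquad j=1,\dots,m+1.
\end{equation}
For central $u$, segment $j$ contains the dates in $(a_jT,b_jT]$, for fixed $a_j<b_j$, and these dates belong to regime $j$. They form the difference of two blocks adjoining a break date, so the average of $z_tz_t'$ over them tends to $V_j$. Then \eqref{seg} gives $\delta_j=\OP(T^{-1/2})$. Thus $\theta=\OP(T^{-1/2})$, which means $G_u^{-1}=\OP(1)$. Lemma \ref{l:max} and Assumption \ref{a:mix}(ii) give $X_u'e=\OP(T^{1/2})$, and hence $\|P_ue\|=\OP(1)$.

Non-central $u$ occur only without trimming, and satisfy $|u|\ge\eta\psi$. Here we use that $\|P_ue\|$ is the supremum of $e'X_u\theta$ over the same $\theta$. The bounds above control every term of $e'X_u\theta$ except $\delta_j'\sum_{t\in J}\zeta_t$ for a first or last segment $J$ of length $n<\eta T$. If $n<n_0$, this term is $\OP(1)$ by \eqref{seg} and the Cauchy--Schwarz inequality. Otherwise $\delta_j=\OP(n^{-1/2})$ by \eqref{seg} and Assumption \ref{a:ends}, while summing Lemma \ref{l:max} over dyadic lengths gives $\max_nn^{-1/2}R(J)=\OP(\log T)$. Since $\log T=O(\psi^{1/6})$, (iii) follows.

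Finally, insert (i)--(iii) and $|d_u'P_ue|\le\|d_u\|\|P_ue\|$ in \eqref{id}. For each $\epsilon>0$ there is a $C$ such that, for large $T$ and with probability at least $1-\epsilon$,
\[
L_T(u)\le-|u|/C+C(1+|u|)^{5/6}\qquad\text{for all }u.
\]
The right side is at most $A-|u|/A$ when $A$ is large.
\end{proof}

\begin{lem}\label{l:local}
$L_T\Rightarrow\VV$.
\end{lem}

\begin{proof}
Fix $K\ge1$. All bounds are uniform over $|u|\le K$; such $u$ belong to $\mathbf U_T$ and are central for large $T$. Both $X_u-X_0$ and $d_u$ vanish outside the rows in $N=\bigcup_iI_{i,K}$, and $\omega^2\triangleq T^{-1}\sum_{t\in N}\|x_t\|^2=\OP(1/\psi)$ by Assumption \ref{a:eig}. Therefore
\[
\|G_u-G_0\|\le2\omega^2,\qquad\frac{\|X_u'd_u\|}{T^{1/2}}\le\omega\|d_u\|,\qquad\frac{\|(X_u-X_0)'e\|}{T^{1/2}}\le\frac{2R_T(K)}{\psi^{1/2}}
\]
are all $\oP(1)$. Since $P_u=T^{-1}X_uG_u^{-1}X_u'$, Lemma \ref{l:cone}(iii) shows that $\|P_ud_u\|$ and $\|P_ue\|^2-\|P_0e\|^2$ are $\oP(1)$. Then \eqref{id} reduces to
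\[
L_T(u)=-\|d_u\|^2-2d_u'e+\oP(1).
\]

The contribution of break $i$ to the right side is
\[
-v^2\sum(z_t'\Delta_i)^2\pm2v\Delta_i'\sum\zeta_t,
\]
where the sums run over the $|u_i|/v^2+O(1)$ dates between $k_i$ and $T_i^0$, and the sign depends only on the side. By Assumption \ref{a:fclt}(i), the first term converges in probability to the drift of $\VV^{(i)}$. The convergence is uniform because the term is monotone on each side of zero. Apply Assumption \ref{a:fclt}(ii) to the two blocks of length $n=\lfloor K/v^2\rfloor+2$ adjoining $T_i^0$, reversing time on the left one. On each side, the second term converges weakly to the Wiener part of $\VV^{(i)}$.

It remains to show that these $2m$ limits hold jointly and are independent. List the dates of the $2m$ blocks as $t_1<\dots<t_{2mn}$, and let $\GG_T(s)=n^{-1/2}\sum_{a\le ns}\zeta_{t_a}$ for $s\in[0,2m]$. This sequence is tight. Any limit point $\GG$ is continuous, and its increments over each $[j-1,j]$ form a Wiener process, so its quadratic covariation is nonrandom. For $0<r\le s<s'$ and $\tau=t_{\lfloor ns\rfloor}$, Assumption \ref{a:mix}(i) gives
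\[
\big\|\GG_T(r)-\EE(\GG_T(r)|\FF_\tau)\big\|_2+\big\|\EE(\GG_T(s')-\GG_T(s)|\FF_\tau)\big\|_2\le2n^{-1/2}\sum_j\varrho_j\to0.
\]
Also, $\GG_T$ is bounded in $L^2$ by Lemma \ref{l:max}. Hence $\EE[g\cdot(\GG_T(s')-\GG_T(s))]\to0$ whenever $g$ is a bounded Lipschitz function of finitely many $\GG_T(r)$ with $r\le s$. By uniform integrability, $\GG$ is a martingale. A continuous martingale that starts at zero and has nonrandom quadratic covariation has independent Gaussian increments [L\'evy's theorem; Ethier and Kurtz (1986), Theorem 7.1.1]. This identifies $\GG$ and gives the independence.
\end{proof}

The last lemma is deterministic.

\begin{lem}\label{l:det}
Let measurable functions $f_T$ on $\RR^m$ satisfy $f_T(u)\le A-|u|/A$ and converge locally uniformly to a continuous $f$. Let $\kappa_T\to\kappa\in(0,\infty]$, and if $\kappa=\infty$ suppose that $f$ has only one maximizer. Then $\xi=\xi_\kappa(f)$ exists and is unique. For large $T$, $\int l(s-u)e^{\kappa_Tf_T(u)}\pi_T(u)\,du$ has minimizers over $s\in\mathbf U_T$, and every sequence of them tends to $\xi$. The same holds along subsequences.
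\end{lem}

\begin{proof}
Let $\mu_T$ be the probability measure with density proportional to $e^{\kappa_Tf_T}\pi_T$. Let $\mu$ have density proportional to $e^{\kappa f}$ if $\kappa<\infty$, and be the point mass at $\xi$ if $\kappa=\infty$. We claim that $\int g\,d\mu_T\to\int g\,d\mu$ for every continuous $g$ of polynomial growth.

For $\kappa<\infty$ the claim follows from
\begin{equation}\label{dom}
\int g\,e^{\kappa_Tf_T}\pi_T\,du\to\pi(\lambda^0)\int g\,e^{\kappa f}du.
\end{equation}
To see \eqref{dom}, take $\rho>0$ such that $\pi$ is bounded within distance $\rho$ of $\lambda^0$. Dominated convergence applies on $|u|\le\rho\psi$. Since $\pi_T$ has mass $\psi^m$ and vanishes for $|u|>\psi$, the remaining integral is at most a power of $\psi$ times $e^{\kappa_T(A-\rho\psi/A)}$, which tends to zero.

For $\kappa=\infty$, let $O$ be any open ball centered at $\xi$. There is a $b>0$ such that, for large $T$, $f_T\le f(\xi)-2b$ off $O$ and $f_T\ge f(\xi)-b$ on some fixed smaller ball. Write $e^{\kappa_Tf_T}=e^{(\kappa_T-1)f_T}e^{f_T}$ and use \eqref{dom} with $\kappa_T=1$. This gives $\int_{O^c}(1+|g|)\,d\mu_T\le Ce^{-b\kappa_T}\to0$, and the claim follows.

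Thus the convex functions $\Psi_T(s)=\int l(s-u)\,d\mu_T(u)$ converge pointwise to $\Psi(s)=\int l(s-u)\,d\mu(u)$. The limit has exactly one minimizer. This is clear for $\kappa=\infty$. For $\kappa<\infty$, Jensen's inequality gives $\Psi(s)\ge l(s-\int u\,d\mu)\to\infty$ as $|s|\to\infty$. Moreover $\Psi$ is strictly convex: if $s\ne s'$ have midpoint $\bar s$, the continuous nonnegative function $u\mapsto l(s-u)+l(s'-u)-2l(\bar s-u)$ is positive at $u=\bar s$, and $\mu$ has a positive density.

Finite convex functions on $\RR^m$ that converge pointwise to a finite limit do so locally uniformly [Rockafellar (1970), Theorem 10.8]. So for each $\epsilon>0$ and large $T$, $\Psi_T(s)>\Psi_T(\xi)$ when $|s-\xi|=\epsilon$, and by convexity also when $|s-\xi|\ge\epsilon$. As $\mathbf U_T$ eventually contains the ball $|s-\xi|\le\epsilon$, minimizers over $\mathbf U_T$ exist and lie in that ball.
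\end{proof}

\subsection{Proofs of Results in Section \ref{sec:GL}}

\begin{proof}[Proof of Theorem \ref{thm}]
Wiener paths grow sublinearly, so almost surely $\VV(u)\le A-|u|/A$ for some random $A$. A continuous Gaussian process on an interval, all of whose increments have positive variance, almost surely has at most one maximizer [Kim and Pollard (1990), Lemma 2.6]. This applies to each $\VV^{(i)}$ after discarding any open half-line with zero variance, on which $\VV^{(i)}<\VV^{(i)}(0)$. Hence $\xi=\xi_\kappa(\VV)$ is well defined by Lemma \ref{l:det}.

By Lemma \ref{l:local}, $(L_T,\kappa_T)$ converges weakly to the separable limit $(\VV,\kappa)$. By the almost sure representation theorem, the samples can be placed on one probability space, each keeping its law, so that this convergence is almost sure [van der Vaart and Wellner (1996), Theorem 1.10.4 and Addendum 1.10.5]. Fix $A$. For each outcome, apply Lemma \ref{l:det} along those $T$ for which $E_{T,A}$ occurs. This gives $\mathbf 1_{E_{T,A}}|\widehat s_T-\xi|\to0$ almost surely. Thus, for every $\epsilon>0$,
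\[
\limsup_T\PP(|\widehat s_T-\xi|>\epsilon)\le\limsup_T\PP(E_{T,A}^c).
\]
By Lemma \ref{l:cone}, the right side tends to zero as $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The density proportional to $e^{\kappa\VV}$ is a product. An additive loss therefore gives a sum of $m$ one-dimensional risks, of which the $i$-th depends only on $\VV^{(i)}$. Under squared loss each is minimized by the mean.
\end{proof}

\begin{rem}
CP also index the estimator by two auxiliary perturbations of the coefficients, of order $T^{-1/2}$, which they note can be set to zero in this model. These are covered as well. Replace $\Delta_i$ by $\Delta_i+O(\psi^{-1/2})$, separately in the first term of \eqref{id} and in the others. Uniformly over such replacements, Lemma \ref{l:cone} is unchanged and $L_T$ moves by $\oP(1)$ on compact sets. Lemma \ref{l:det} applies to every sequence of replacements, so the convergence of the estimator is uniform in them.
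\end{rem}

\section{Comparison to the Assumptions Printed in CP}\label{app:B}

Each example satisfies the assumptions printed in CP, with their eigenvalue condition read as in Assumption \ref{a:eig}, and violates one of the three conditions listed in Section \ref{sec:rel}. We take $m=1$, $\lambda^0=1/2$, $\Delta_1=1$, $v_T=T^{-1/4}$, $\kappa_T=1$, squared loss and a uniform prior. In the first two examples, $\Gamma^0=[1/4,3/4]$.

The printed limit has $V_j=\Sigma_j=1$ and no atom at zero. Indeed, given $W_1$ and the process $W_2(s)-\min(s,1)W_2(1)$, the integral $\int ue^{\VV(u)}du$ is strictly increasing in the independent normal variable $W_2(1)$.

\begin{example}[Assumption \ref{a:mix}(ii)]
Let $z_t=1$ and let $w_t=e_t$ be i.i.d.\ standard normal. Then $M_ue=0$ and $L_T(u)=-\|M_ud_u\|^2$. Lemma \ref{l:cone}(i) and the bound $\|P_ud_u\|=\oP(1)$ do not use Assumption \ref{a:mix}(ii). They give \eqref{cone} and $L_T(u)\Rightarrow-|u|$, so $\widehat s_T\overset{\PP}{\to}0$.
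\end{example}

\begin{example}[The local scale in Assumption \ref{a:fclt}]
Let $z_t=1$ with no $w_t$, and let $\varepsilon_t$ be i.i.d.\ standard normal. Let $\sigma$ be independent of them and equal to $0$ or $\sqrt2$ with equal probability. Put $e_t=\sigma\varepsilon_t$ if $|t-T/2|\le T^{3/4}$, and $e_t=\varepsilon_t$ otherwise. These are martingale differences with unit variance, and they obey the invariance principle at scale $T$. Conditionally on $\sigma=0$, Theorem \ref{thm} applies with $\Sigma_j=0$. So $\widehat s_T\to0$ in probability on an event of probability $1/2$.
\end{example}

\begin{example}[Assumption \ref{a:ends}]
Let $\Gamma^0=(0,1)$ with no $w_t$, and let $n=\lfloor\psi\rfloor$. Let $e_t$, $r_t$ and $\sigma$ be independent random signs, and $E$ an independent event of probability $1/8$. For $t>n$ put $z_t=r_t$. For $t\le n$ put $z_t=T^{-4}\sigma e_t$ on $E$ and $z_t=ar_t$ off $E$, where $a$ makes $\EE z_t^2=1$. Then $(z_t,e_t)$ is bounded white noise, and $\zeta_t$ is a mixingale with coefficients $O(j^{-4})$.

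On $E$, the first segment is fitted exactly whenever $k_1\le n$. There \eqref{id} gives $L_T=k_1-\psi/4+\oP(\psi)$ uniformly over $k_1\le n$, and $L_T\le\oP(\psi)$ uniformly over $k_1>n$. The Quasi-posterior concentrates on $k_1\le n$, so $\GL\to0$ in probability on $E$ and the estimator is inconsistent. The expected criterion still peaks at the true date, because $n/8<\psi/4$.
\end{example}

\end{document}
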